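\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\Tr}{Tr}

\title{Likelihood ratio tests for the Jordan structure of unit roots in VAR and VARMA models.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
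We extend Johansen's likelihood analysis of cointegration from the $I(1)$ and $I(2)$ models to every unit root structure: any order of integration, any pattern of Jordan blocks and any finite set of frequencies, with polynomial and seasonal trends. For VAR and identified invertible VARMA models, the likelihood ratio statistic for the whole structure has an explicit limit free of nuisance parameters. For VAR models, no nonlinear search is needed. A root of order $d$ requires $d$ successive reduced-rank regressions, and one final least squares fit attains the global maximum of the log likelihood up to $o_P(1)$. The trace statistics add up asymptotically to the likelihood ratio statistic, and the canonical correlations determine the Jordan structure consistently. The test that given polynomial relations are cointegrating is asymptotically $\chi^2$ at every order. The proofs apply the description of models by nilpotent Jordan matrices in \cite{Nguyen} at the unit roots. There, a rigidity property of polynomial matrices makes all the nonlinear restrictions linear in the limit.
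\end{abstract}

\section{Introduction}
Consider an $m$-dimensional series with
\begin{equation}\label{eq:model}
A(L)y_t+\mu_t=B(L)\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $A$ and $B$ are real matrix polynomials of degrees at most $p\ge1$ and $k\ge0$, with $A(0)=B(0)=I$. The values $y_{1-p},\dots,y_0$ are fixed, and $\epsilon_t=0$ for $t\le0$. The VAR model is $k=0$.

Let $\cU$ be a finite subset of the unit circle, closed under conjugation. For $\omega\in\cU$ put $s=1-\bar\omega z$. Near $s=0$ there is a local Smith form
$$A=E(s)\,s^{\lambda}\,V(s),\qquad s^\lambda=\diag(s^{\lambda_1},\dots,s^{\lambda_m}),\quad\lambda_1\ge\dots\ge\lambda_m\ge0,$$
with $E,V$ analytic and invertible. The positive \emph{exponents} $\lambda_i$ are the sizes of the Jordan blocks of the companion matrix at $\bar\omega$, and $d=\lambda_1$ is the order of integration. We write $\lambda^\omega$, $d^\omega$ and so on when the root has to be shown.

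Fix integers $q^\omega=q^{\bar\omega}\ge0$. Let $\cD_\omega$ be the span of the sequences $\bar\omega^tt^l$ with $0\le l<q^\omega$, and let $\cD=\oplus_\omega\cD_\omega$. The term $\mu$ is a real element of $\cD^m$. For a structure $\lambda=(\lambda^\omega)$ with $\lambda^{\bar\omega}=\lambda^\omega$, the hypothesis of interest is:
\begin{quote}
$H(\lambda)$: $A$ has exponents $\lambda^\omega$ at each $\omega\in\cU$, the other zeros of $\det A$ lie outside the closed unit disc, and $\mu=A(L)\gamma$ for some $\gamma\in\cD^m$.
\end{quote}
The last condition says that the trend enters $y_t$ additively. Define residuals by $B(L)\tilde\epsilon_t=A(L)y_t+\mu_t$, with $\tilde\epsilon_t=0$ for $t\le0$. The Gaussian likelihood ratio statistic is
$$\LR(\lambda)=\inf_{H(\lambda)}\ell_T-\inf\ell_T,\qquad \ell_T=T\log\det\sum_{t=1}^T\tilde\epsilon_t\tilde\epsilon_t^{\,*}.$$
For a VAR with $\cU=\{1\}$ and $d=1$ this is Johansen's trace statistic. Each further order of integration adds a rank condition on a matrix that depends nonlinearly on the earlier ones.

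Nguyen \cite{Nguyen} generalized reduced-rank regression by classifying lag polynomials according to the nilpotent Jordan matrix of a minimal realization. His concentrated likelihood depends only on the row space of a block Toeplitz matrix $\kappa(G)$. He asked whether the approach extends to integrated and VARMA processes, how to choose the structure, and whether the likelihood has several local optima. We take up the first question, and treat the other two in that setting. The row space of $\kappa(G)$ is a shift-invariant subspace. If we expand in $s$ instead of $L^{-1}$, it becomes the module of polynomial cointegrating relations. Working with this module avoids writing down the nested rank conditions.

The limit of $\LR(\lambda)$ is as follows. For each $\omega$ let $W=(W_1,\dots,W_m)'$ be a Brownian motion on $[0,1]$ with $\mathbb E\,W(1)W(1)^*=I$. It is real if $\omega=\pm1$ and circular complex otherwise. We take $W^{\bar\omega}=\overline{W^\omega}$, and otherwise the motions are independent. Put $W_0\equiv1$, $\lambda_0=q$ and $Jf(u)=\int_0^uf$. Let $F_h$ be the column of the functions
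$$J^\nu W_j,\qquad 0\le j\le m,\quad 0\le\nu<\lambda_j-h.$$
With $S_{h,i}=0$ when $F_h$ is empty, define
\begin{equation}\label{eq:Q}
S_{h,i}=\int dW_i\,F_h^*\Big(\int F_hF_h^*\,du\Big)^{-1}\int F_h\,d\overline{W_i},\qquad
Q^\omega=\sum_{i=1}^m\big(S_{0,i}-S_{\lambda_i,i}\big).
\end{equation}

The contributions are these (see also Table \ref{tab}).
\begin{itemize}
\item $\LR(\lambda)\Rightarrow\sum_{\omega\in\cU}Q^\omega$ for every structure, in VAR and VARMA models (Theorem \ref{th:LR}).
\item In a VAR, a fixed number of eigenvalue problems gives the global maximum of the log likelihood up to $o_P(1)$ and a consistent estimate of $\lambda$ (Theorem \ref{th:RRR}).
\item Tests of given polynomial cointegrating relations are asymptotically $\chi^2$ (Theorem \ref{th:chi}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Concept & $I(1)$ model & General root\\
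\hline\hline
Structure & rank $r$ & exponents $\lambda_1,\dots,\lambda_m$\\
Long-run parameter & cointegrating space & submodule $\Lambda\subset\cM$\\
Rank conditions & corank of $A(1)$ & $\codim(\Lambda+s^h\cM)=n_h$\\
Estimation in a VAR & one reduced-rank regression & $d$ of them, of ranks $r_1,\dots,r_d$\\
Test of $r$ given relations, $q=0$ & $\chi^2$, $r\cdot\operatorname{corank}A(1)$ d.f. & $\chi^2$, $r\sum_i\lambda_i$ d.f.\ (at $\omega=1$)\\
\hline
\end{tabular}
\caption{The $I(1)$ analysis and its extension.}\label{tab}
\end{table}

The closest predecessor is Nielsen and Rahbek \cite{NR}, who found the limit of the likelihood ratio test in the $I(2)$ VAR, building on \cite{J95,J97,RKJ}. Seasonal roots of order one are treated in \cite{JS,Cubadda}, and $I(1)$ VARMA models in \cite{YR}. The theses \cite{Ribeiro,Matuschek} treat state-space models in the multiple frequency $I(1)$ and the $I(2)$ cases. Paruolo \cite{Paruolo} proved efficiency of Johansen's two-step $I(2)$ estimator, which is the forerunner of Theorem \ref{th:RRR}. For general structures there are representation theorems \cite{BW,FP}, limit theory for unrestricted least squares \cite{CW,TT}, efficient regressions when a triangular form is known \cite{SW}, and a specification procedure not based on the likelihood \cite{Gregoir}. We know of no earlier limit theorem for the likelihood ratio test of a general structure with $d\ge3$, or with $d\ge2$ at complex roots.

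\section{Review of reduced-rank regression and the $I(1)$ model.}
Consider residuals $Y_t-\alpha\beta^*X_t-\Upsilon Z_t$, where $\beta$ has $r$ columns and $X_t$ has at least $m$ entries. Let $\sigma_1\ge\dots\ge\sigma_m$ be the squared canonical correlations of $Y$ and $X$, both corrected for $Z$. Then $\ell_T$ is minimized by taking for $\beta$ the first $r$ canonical vectors, and the rank restriction raises the minimum by
\begin{equation}\label{eq:trace}
-T\sum_{i>r}\log(1-\sigma_i).
\end{equation}
This holds over $\R$ \cite{Anderson} and over $\C$ \cite{Cubadda}. Johansen \cite{J91} takes $Y_t=\Delta y_t$, $X_t=y_{t-1}$ and lagged differences for $Z_t$. The step selects a subspace that must contain the rows of $A$ modulo $s$. We will repeat it modulo $s^2,s^3,\dots$

\section{The local model for a bivariate $I(2)$ system}
Suppose the true polynomial is $\diag(s^2,s)$, with $s=1-z$. The data determine the coefficients of $y_{1,t-1}$ to order $T^{-2}$, those of $\Delta y_{1,t-1}$ and $y_{2,t-1}$ to order $T^{-1}$, and the rest to order $T^{-1/2}$. Perturb them by these amounts, replace $s$ by $s/T$, and multiply the columns by $T^2$ and $T$. The limit is
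$$\begin{bmatrix}s^2+c_1s+c_2&c_3\\c_4s+c_5&s+c_6\end{bmatrix}.$$
These operations preserve exponents. If the exponents are $(2,1)$ for each $T$, the limit vanishes at $s=0$, so $c_2=c_3=c_5=c_6=0$. Its determinant is divisible by $s^3$, so $c_1=0$. Only $c_4$ is free, and the hypothesis has become linear. The next section shows that this always happens.

\section{A rigidity result on polynomial matrices}
Fix $\omega$ and an integer $D>mp+q$. Put $\cO=\C[s]/(s^D)$, and identify functions analytic at $s=0$ with their Taylor expansions in $\cO$. Let $s$ act on $\cD_\omega$ as $1-\bar\omega L$. Then $\cD_\omega$ is generated by $e_0=\bar\omega^t\binom{t+q-1}{q-1}$, with $s^qe_0=0$; if $q=0$ we set $e_0=0$. Define the finite dimensional module
$$\cM=\cO^{1\times m}\oplus\cD_\omega,$$
and let $e_1,\dots,e_m$ be the unit rows. An element $(a,u)$ represents the expression $a(L)y_t+u_t$ at the root $\omega$. The rows of a parameter $(A,\mu)$, with $\mu$ replaced by its component in $\cD_\omega^m$, generate a submodule $\Lambda(A,\mu)$.

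For any submodule $\Lambda$ and $0\le h\le D$ write $\Lambda_h=\Lambda+s^h\cM$, so that $\Lambda_D=\Lambda$. Throughout, $i$ runs over $1,\dots,m$ and $j$ over $0,\dots,m$. Put
$$n_h=\sum_j\min(\lambda_j,h),\qquad r_h=\#\{i:\lambda_i<h\}.$$

We say that $\Lambda$ has \emph{type} $\lambda$ if it is generated by the rows of $s^\lambda(N,\gamma)$ with $N\in GL_m(\cO)$ and $\gamma\in\cD_\omega^m$. Under $H(\lambda)$, the module $\Lambda(A,\mu)$ has type $\lambda$. The automorphism $(a,u)\mapsto(aN,u+a\gamma)$ fixes $\cD_\omega$ and reduces any such module to the case $N=I$, $\gamma=0$. Hence type $\lambda$ implies
\begin{equation}\label{eq:type}
\codim\Lambda_h=n_h,\qquad \dim\Lambda_h/s\Lambda_{h-1}=r_h\quad(h\ge1),\qquad \Lambda_h\cap\cD_\omega=s^h\cD_\omega.
\end{equation}
For $q=0$, the space $\Lambda/s^d\cM$ is the row space of the matrix $\kappa(G)$ of \cite{Nguyen}. Here $G$ holds the Taylor coefficients of $N$, and the Jordan blocks of that paper have sizes $d-\lambda_i$.

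Give the monomial $s^le_j$ the \emph{weight} $l-\lambda_j$, and set
$$\cR_h=\operatorname{span}\{s^le_j:\ h\le l<\lambda_j\}.$$
Thus $\cR_0$ is spanned by the monomials of negative weight. For $c=(c_i)\in\cR_0^m$, let $M(c)$ have rows $s^{\lambda_i}e_i+c_i$, and let $\Lambda(c)$ be the submodule they generate. Finally put
$$\cT=\{c:\ c_i\in\cR_{\lambda_i}\text{ for all }i\}.$$

\begin{proposition}\label{prop:rigid}
Let $c\in\cR_0^m$ and $0\le h\le D$.
\begin{enumerate}
\item[(a)] $\cR_0+\Lambda(c)=\cM$.
\item[(b)] $\codim\Lambda_h(c)\le n_h$. If equality holds, then $\Lambda_h(c)\cap\cR_0=\cR_h$, and $c_i\in\cR_h$ whenever $\lambda_i\ge h$.
\item[(c)] If $c\in\cT$, then $\Lambda(c)$ has type $\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cN$ be the quotient of the free $\C[s]$-module on $e_0,\dots,e_m$ by $s^qe_0$ and the rows of $M(c)$. These relations express each monomial of nonnegative weight by monomials of smaller weight. So $\cR_0$ maps onto $\cN$, which gives (a). The determinant of the relations has degree $\sum_j\lambda_j=\dim\cR_0$, and this degree is $\dim\cN$. We may therefore identify $\cN$ with $\cR_0$.

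Now $\cM/\Lambda_h(c)=\cN/s^h\cN$, and $s^h\cN$ contains $\cR_h$, whose codimension in $\cR_0$ is $n_h$. This gives the inequality in (b). If equality holds, then $s^h\cN=\cR_h$. So the kernel of $\cR_0\to\cM/\Lambda_h(c)$ is $\cR_h$. For $\lambda_i\ge h$ we have $c_i=-s^{\lambda_i}e_i\in s^h\cN=\cR_h$.

For (c), each $c_i$ is divisible by $s^{\lambda_i}$ and involves only those $e_j$ with $\lambda_j>\lambda_i$. Hence $M(c)=s^\lambda(N,\gamma)$ with $N$ unit triangular.
\end{proof}
This algebra is close to the equality case of Rosenbrock's theorem on feedback invariants \cite{Rosenbrock}. Matrices like $M(c)$ also describe transversal slices to nilpotent orbits \cite{MV}.

Near the true parameter, the hypothesis is described by codimensions alone.
\begin{proposition}\label{prop:ranks}
Let $A_0$ satisfy $H(\lambda)$. Suppose that $(A,\mu)$ is real, that $A$ is close enough to $A_0$, and that $\codim\Lambda_h(A,\mu)\ge n_h$ for every $\omega$ and every $h\le d^\omega$. Then $(A,\mu)$ satisfies $H(\lambda)$.
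\end{proposition}
\begin{proof}
Let $\lambda'$ be the exponents of $A$ at $\omega$, and write $\Lambda=\Lambda(A,\mu)$. Projecting $\cM$ on $\cO^{1\times m}$ gives
$$\codim\Lambda_h=\sum_i\min(\lambda_i',h)+\dim\cD_\omega/(\Lambda_h\cap\cD_\omega).$$
The first term is the corank of a block Toeplitz matrix of Taylor coefficients of $A$. Near $A_0$ it is therefore at most $\sum_i\min(\lambda_i,h)$, for all $h\le D$. The second term is at most $\min(q,h)$. By assumption both bounds are attained for $h\le d$. The first bound is constant for $h\ge d$, so by monotonicity it is attained for all $h$. Hence $\lambda'=\lambda$, and $\Lambda_h\cap\cD_\omega=s^h\cD_\omega$ for $h\le d$.

Write $A=Es^\lambda V$. The rows $(s^{\lambda_i}V_i,u_i)$ of $E^{-1}(A,\mu)$ lie in $\Lambda$. So $u_i\in\Lambda_{\lambda_i}\cap\cD_\omega=s^{\lambda_i}\cD_\omega$, and the $\omega$-component of $\mu$ lies in $A\cD_\omega^m$. Finally, by Hurwitz's theorem $\det A$ and $\det A_0$ have equally many zeros in a disc of radius slightly above one. The zeros in $\cU$ account for all of them.
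\end{proof}

\section{Detailed description of the local parameters.}
We assume the following from now on.

\medskip
\noindent\textbf{Assumption.} The $\epsilon_t$, $t\ge1$, are i.i.d.\ with mean zero and covariance $\Omega>0$. The true parameter $(A_0,\mu_0,B_0)$ satisfies $H(\lambda)$. If $k>0$, then $B$ ranges over a compact set $\cB$ of polynomials invertible on the closed unit disc, $B_0$ is an interior point of $\cB$, and no other pair $(A,B)$ with the same degree bounds and $A(0)=B(0)=I$ has $A^{-1}B=A_0^{-1}B_0$.
\medskip

No bound is placed on $A$ or $\mu$, and the errors need not be Gaussian. If $\mu_0=A_0(L)\gamma_0$, replace $y$ by $y+\gamma_0$ and $\mu$ by $\mu-A(L)\gamma_0$. This preserves the residuals and $H(\lambda)$, and acts on $\cM$ by an automorphism. So we assume $\mu_0=0$.

At each root write $B_0^{-1}A_0=U(s)s^\lambda V(s)$. If $C$ is constant, invertible and lower triangular, we may replace $(U,V)$ by $(UC,\,s^{-\lambda}C^{-1}s^\lambda V)$. Taking a Cholesky factor for $C$, we arrange that
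$$U(0)U(0)^*=\Omega.$$
Put $\eta_t=U(0)^{-1}\epsilon_t$ and $E=B_0U$, and let $E_0=B_0(\omega)U(0)$ be the value of $E$ at $s=0$. All choices are made real at real roots and conjugate at conjugate roots.

Let $\cP$ be the complex space of triples $f=(a,u,b)$, where $u\in\cD$ and $a,b$ are polynomial rows of degrees at most $p,k$ that vanish at $z=0$. Such a triple defines a regressor
$$f_t=a(L)y_t+u_t-b(L)\epsilon_t\quad(t\ge1),\qquad f_t=0\quad(t\le0).$$
A parameter corresponds to $\psi=(A-A_0,\mu,B-B_0)\in\cP^m$, and
\begin{equation}\label{eq:resid}
\tilde\epsilon_t=\epsilon_t+B(L)^{-1}\psi_t.
\end{equation}
We allow complex $A$ and $\mu$ in $\ell_T$, for use in Section \ref{sec:RRR}.

Let $\pi_\omega f\in\cR_0^\omega$ be the part of negative weight of $(aV^{-1},u)\in\cM$. The map $\pi=(\pi_\omega)$ is onto $\oplus_\omega\cR_0^\omega$. This is clear for the deterministic part. For the rest, Hermite interpolation gives a row $a$, polynomial in $z^{-1}$, with any prescribed image. Since $A_0(0)=I$, subtracting multiples of rows of $z^{-n}A_0$, $n\ge0$, removes all powers except $z,\dots,z^p$. This leaves the image unchanged, because $A_0V^{-1}=Es^\lambda$.

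For each monomial $s^le_j\in\cR_0^\omega$ choose a preimage under $\pi$. For $j\ge1$ take it of the form $(a,0,0)$ and multiply it by $T^{l-\lambda_j}$. For $j=0$ take $(0,s^le_0,0)$ and multiply it by $T^{l-q+1/2}$. Stack the resulting regressors in $x_t^\omega$. Stack a real basis of $\ker\pi$, multiplied by $T^{-1/2}$, in $x_t^{\rm st}$. The \emph{local parameter} $\theta=((c^\omega),K)$ is defined by the corresponding expansion of $\psi$:
\begin{equation}\label{eq:theta}
\psi_t=\sum_\omega E_0^\omega c^\omega x_t^\omega+Kx_t^{\rm st}.
\end{equation}
We read the rows of $c^\omega$ as elements of $\cR_0^\omega$. The parameter is real exactly when $K$ is real and $c^{\bar\omega}=\overline{c^\omega}$.

Define $\rho_T:\cM\to\cM$ by first applying $(a,u)\mapsto(aV^{-1},u)$, and then multiplying $s^le_j$ by $T^{\lambda_j-l}$ for $j\ge1$ and by $T^{q-l-1/2}$ for $j=0$. It is a linear bijection with $\rho_T(g(s)v)=g(s/T)\rho_T(v)$. So it permutes the submodules and preserves each $s^h\cM$. It sends the rows of $(A_0,0)$ to those of $E(s/T)M(0)$, and its scale factors on monomials of nonnegative weight are at most one. Therefore, row by row,
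\begin{equation}\label{eq:rescale}
\rho_T(A,\mu)=E_0M(c^\omega)+O\big(T^{-1/2}(1+|\theta|)\big).
\end{equation}
The left side is affine in $\theta$.

Identify $s^le_j\in\cR_0$ with the function $J^{\lambda_j-l-1}W_j$, and put $\langle f,g\rangle=\int f\bar g\,du$. These functions are almost surely linearly independent (see the appendix), and $\cR_h$ becomes the span of $F_h$. Let $P_h$ be the orthogonal projection on $\cR_h$. Define $\hat c_i\in\cR_0$ by $\langle\hat c_i,g\rangle=-\int\bar g\,dW_i$ for each basis function $g$. Then $\|P_h\hat c_i\|^2=S_{h,i}$.

\begin{proposition}\label{prop:quad}
Every sequence $T\to\infty$ has a subsequence along which the samples and the $W^\omega$ can be realized on one probability space so that, almost surely:
\begin{enumerate}
\item[(a)] $\ell_T(\theta)-\ell_T(0)$ converges uniformly on bounded sets to
$$\ell(\theta)=\sum_\omega\sum_i\big(\|c_i^\omega-\hat c_i^\omega\|^2-\|\hat c_i^\omega\|^2\big)+\ell_{\rm st}(K),$$
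where $\ell_{\rm st}$ is a strictly convex quadratic with a real minimizer $\hat K$.
\item[(b)] For some finite $\xi>0$, all large $T$ and all $\theta$ with $B\in\cB$,
$$\ell_T(\theta)-\ell_T(0)\ge T\log\Big(1+\frac{|\theta|^2}{\xi T}\Big)-\xi.$$
\end{enumerate}
\end{proposition}
The proof is in the appendix. Our theorems concern convergence in distribution or in probability, with limits that do not depend on the subsequence. So it suffices to prove them on a fixed path satisfying (a) and (b), and we do so from here on. Sets that depend on the data then need no special treatment.

The next statement is the argument of Chernoff \cite{Chernoff} in the form we need.
\begin{proposition}\label{prop:argmin}
Let $\cS_T$ be sets of local parameters, $\cS$ a real affine subspace, and $\theta^\dagger$ the minimizer of $\ell$ on $\cS$. Suppose that every limit point of a sequence $\theta_T\in\cS_T$ lies in $\cS$, and that some such sequence converges to $\theta^\dagger$. Then $\inf_{\cS_T}\ell_T-\ell_T(0)\to\ell(\theta^\dagger)$. Every sequence that minimizes $\ell_T$ on $\cS_T$ up to $o(1)$ converges to $\theta^\dagger$.
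\end{proposition}
\begin{proof}
By (a), the upper limit is at most $\ell(\theta^\dagger)$. By (b), a sequence of approximate minimizers is then bounded. Each of its limit points lies in $\cS$ and has $\ell\le\ell(\theta^\dagger)$, so it equals $\theta^\dagger$.
\end{proof}

To construct the required sequences we use the following. Submodules converge as points of a Grassmannian.
\begin{proposition}\label{prop:lift}
Fix $\theta$. For $\omega$ in a subset of $\cU$, let $\Gamma_T^\omega\to\Gamma^\omega$ be submodules with $\Gamma^\omega\supset\Lambda(c^\omega)$. Then for large $T$ there are $\theta_T\to\theta$, with the same $K$, whose parameters satisfy $\rho_T\Lambda(A,\mu)\subset\Gamma_T^\omega$ at these roots. If $\theta$ is real and the family $(\Gamma_T^\omega)$ is invariant under conjugation, then $\theta_T$ can be taken real.
\end{proposition}
\begin{proof}
Choose surjective linear maps $\Pi_T\to\Pi$ with kernels $\Gamma_T$ and $\Gamma$. The conditions $\Pi_T\rho_T(A,\mu)=0$, taken over all rows and the chosen roots, form an affine system in the $c^\omega$. By \eqref{eq:rescale} its coefficients converge to those of the system $\Pi(E_0M(c^\omega))=0$. This system is solved by $\theta$, and it has full row rank by Proposition \ref{prop:rigid}(a). So the perturbed systems have solutions converging to $\theta$. In the symmetric case the solution set is invariant under conjugation, and we take real parts.
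\end{proof}

\section{The likelihood ratio test.}
Let $\theta^\circ=((c^{\circ\omega}),\hat K)$, where $c_i^\circ=P_{\lambda_i}\hat c_i$. It is real, and it minimizes $\ell$ subject to $c^\omega\in\cT^\omega$ for all $\omega$.

\begin{theorem}\label{th:LR}
Under the Assumption, with $Q^\omega$ as in \eqref{eq:Q},
$$\LR(\lambda)\Rightarrow\sum_{\omega\in\cU}Q^\omega.$$
Any estimator that minimizes $\ell_T$ on $H(\lambda)$ up to $o_P(1)$ has local parameters $(c^\omega)\Rightarrow(c^{\circ\omega})$. If $\lambda'$ is another structure with $n_h(\lambda')>n_h(\lambda)$ for some $\omega$ and $h$, then $T/\LR(\lambda')=O_P(1)$.
\end{theorem}
The sum runs over all of $\cU$, so a conjugate pair contributes $2Q^\omega$.
\begin{proof}
Let $\cS_T$ be $H(\lambda)$ in local parameters, and let $\cS$ be the set of real $\theta$ with all $c^\omega\in\cT^\omega$.

Suppose $\theta_T\in\cS_T$ tends to $\theta$ along a subsequence. The rows of $\rho_T(A,\mu)$, their multiples by powers of $s$, and $s^h\cM$ span a space of codimension $n_h$. Rank cannot increase in a limit, so \eqref{eq:rescale} gives $\codim\Lambda_h(c)\ge n_h$. Proposition \ref{prop:rigid}(b) with $h=\lambda_i$ gives $c_i\in\cR_{\lambda_i}$. So $\theta\in\cS$.

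Conversely, apply Proposition \ref{prop:lift} to $\theta^\circ$ with $\Gamma_T=\Lambda(c^\circ)$ at every root. This module has type $\lambda$, so the resulting real parameters satisfy $\codim\Lambda_h(A,\mu)\ge n_h$. They also have $A\to A_0$ and $B\to B_0$. By Proposition \ref{prop:ranks} they lie in $\cS_T$ for large $T$.

Apply Proposition \ref{prop:argmin} to $\cS_T$, and again to the unrestricted model. This gives the statement on estimators, and
$$\LR(\lambda)\to\sum_\omega\sum_i\|\hat c_i^\omega-P_{\lambda_i}\hat c_i^\omega\|^2=\sum_\omega Q^\omega.$$

For the last statement, consider the parameters with $\codim\Lambda_h(A,\mu)>n_h$ for some $\omega$ and $h\le D$. They form a closed set that does not depend on $T$ and omits the true value. All scale factors in \eqref{eq:theta} are at most $T^{-1/2}$, so $|\theta|^2/T$ is bounded away from zero on this set. By Proposition \ref{prop:quad}(b), there is $\delta>0$ such that for large $T$
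\begin{equation}\label{eq:far}
\codim\Lambda_h(A,\mu)>n_h\quad\Longrightarrow\quad\ell_T(\theta)-\ell_T(0)\ge\delta T.
\end{equation}
This applies on all of $H(\lambda')$, while $\inf\ell_T\le\ell_T(0)$.
\end{proof}

\section{Maximum likelihood by successive reduced-rank regressions.}\label{sec:RRR}
In this section $k=0$ and $d^\omega\le p$ for all $\omega$. The second condition can always be met by adding lags. Fix a root. For a submodule $\Gamma$, let $\cA(\Gamma)$ be the set of complex $(A,\mu)$ whose rows lie in $\Gamma$. Nothing is imposed at the other roots.

Start from $\hat\Lambda_0=\cM$. At step $h=1,\dots,p$, call a subspace $\Gamma$ \emph{admissible} if
$$s\hat\Lambda_{h-1}\subset\Gamma\subset\hat\Lambda_{h-1},\qquad\dim\Gamma/s\hat\Lambda_{h-1}=r_h.$$
Such a $\Gamma$ is a submodule containing $s^h\cM$. Let $\hat\Lambda_h$ be an admissible subspace for which $\min_{\cA(\Gamma)}\ell_T$ is smallest, and put $v_h=\min_{\cA(\hat\Lambda_h)}\ell_T$.

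Each step is an ordinary reduced-rank regression. Its variables are:
\begin{itemize}
\item $Y_t=(1-\bar\omega L)^hy_t$;
\item $Z_t$, a basis of the regressors in $\cP$ whose image in $\cM$ lies in $s\hat\Lambda_{h-1}$;
\item $X_t$, which completes $Z_t$ to a basis of those whose image lies in $\hat\Lambda_{h-1}$.
\end{itemize}
Since $h\le p$, the space $\cP$ maps onto $\cM/s^h\cM$. So $X_t$ represents a basis of $\hat\Lambda_{h-1}/s\hat\Lambda_{h-1}$, and choosing $\Gamma$ is the same as choosing $r_h$ combinations $\beta^*X_t$.

For any submodule $\Gamma\supset s^{D-1}\cM$,
\begin{equation}\label{eq:socle}
\dim\Gamma/s\Gamma=\dim\ker(s|_\Gamma)=
\begin{cases}m+1&\text{if }q>0\text{ and }s^{q-1}e_0\in\Gamma,\\ m&\text{otherwise.}\end{cases}
\end{equation}
So $X_t$ has $m$ or $m+1$ entries. Let $\sigma_{h,1}\ge\dots\ge\sigma_{h,m}$ be the squared canonical correlations. By \eqref{eq:trace},
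$$\Tr_h:=-T\sum_{i>r_h}\log(1-\sigma_{h,i})=v_h-v_{h-1}.$$
We use real canonical vectors at real roots and conjugate ones at conjugate roots. The moment matrices involved are nonsingular with probability tending to one.

\begin{theorem}\label{th:RRR}
Under the Assumption, with $k=0$ and $d^\omega\le p$:
\begin{enumerate}
\item[(a)] Jointly in $h$ and $\omega$, $\Tr_h\Rightarrow\sum_{i:\lambda_i\ge h}(S_{h-1,i}-S_{h,i})$. Moreover
$$\LR(\lambda)=\sum_{\omega\in\cU}\sum_{h=1}^{d^\omega}\Tr_h^\omega+o_P(1).$$
\item[(b)] Let $(\hat A,\hat\mu)$ be the real least squares estimator under the linear restrictions that its rows lie in $\hat\Lambda_d^\omega$ for all $\omega$. With probability tending to one it is defined and satisfies $H(\lambda)$, and
$$\ell_T(\hat A,\hat\mu)=\inf_{H(\lambda)}\ell_T+o_P(1).$$
\item[(c)] Let $\tau_T\to\infty$ and $\tau_T/T\to0$. Run the steps with $\hat r_h=\#\{i:T\sigma_{h,i}>\tau_T\}$ in place of $r_h$. With probability tending to one, $\hat r_h=r_h$ for all $h\le p$ and all $\omega$, so $\lambda$ is recovered.
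\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Lambda_h^\circ=\Lambda_h(c^\circ)$ and $c_i^{(h)}=P_{\min(h,\lambda_i)}\hat c_i$. We show by induction that
\begin{equation}\label{eq:ind}
\rho_T\hat\Lambda_h\to\Lambda_h^\circ,\qquad v_h-v_0\to\sum_i\|\hat c_i-c_i^{(h)}\|^2.
\end{equation}
This is trivial for $h=0$, and $v_0-\ell_T(0)\to\min\ell$ by Proposition \ref{prop:argmin}. Assume \eqref{eq:ind} for $h-1$.

\emph{Admissible subspaces.} The dimension \eqref{eq:socle} is eventually the same for $\rho_T\hat\Lambda_{h-1}$ and $\Lambda_{h-1}^\circ$. This is clear if $q=0$. If $h\le q$, both modules contain $s^{q-1}e_0$. If $0<q<h$, the limit does not contain it by \eqref{eq:type}, and so neither do nearby subspaces. It follows that $\rho_T(s\hat\Lambda_{h-1})\to s\Lambda_{h-1}^\circ$.

By \eqref{eq:type}, $\Lambda_h^\circ$ is spanned by $s\Lambda_{h-1}^\circ$ and $r_h$ further independent vectors of $\Lambda_{h-1}^\circ$. Approximating these vectors in $\rho_T\hat\Lambda_{h-1}$ shows that $\Lambda_h^\circ$ is a limit of images under $\rho_T$ of admissible subspaces. In particular, every admissible subspace has codimension $n_h$ for large $T$.

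\emph{Limit points.} Let $\cS_T$ be the union of the $\cA(\Gamma)$ over admissible $\Gamma$. Let $\cS$ be the affine space given, at our root, by
$$c_i-c_i^\circ\in\cR_{h-1}\ \text{ for all }i,\qquad c_i\in\cR_h\ \text{ if }\lambda_i\ge h.$$
Suppose $\theta_T\in\cA(\Gamma_T)$ with $\Gamma_T$ admissible, and suppose $\theta_T\to\theta$ and $\rho_T\Gamma_T\to\Gamma$ along a subsequence. The second convergence can always be arranged by compactness. By \eqref{eq:rescale}, $\Gamma$ contains $\Lambda_h(c)$, and it has codimension $n_h$. Proposition \ref{prop:rigid}(b) gives
\begin{equation}\label{eq:Gamma}
\Gamma=\Lambda_h(c),
\end{equation}
and $c_i\in\cR_h$ for $\lambda_i\ge h$. The rows of both $M(c)$ and $M(c^\circ)$ lie in $\Lambda_{h-1}^\circ$. Hence $c_i-c_i^\circ\in\Lambda_{h-1}^\circ\cap\cR_0=\cR_{h-1}$, and $\theta\in\cS$.

\emph{The minimizer.} On $\cS$ the function $\ell$ is minimized row by row. If $\lambda_i\ge h$, the constraint is just $c_i\in\cR_h$, and the minimizer is $P_h\hat c_i$. If $\lambda_i<h$, the constraint set lies in $\cR_{\lambda_i}$ and contains $c_i^\circ$, so the minimizer is $c_i^\circ$. Thus the minimizer has $c=c^{(h)}$.

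Since $c^{(h)}-c^\circ\in\cR_h^m$, we have $\Lambda_h(c^{(h)})=\Lambda_h^\circ$. By the first step and Proposition \ref{prop:lift}, the minimizer is a limit of points of $\cS_T$. Proposition \ref{prop:argmin} now gives the limit of $v_h$ and the convergence of the minimizing parameters. By \eqref{eq:Gamma}, every limit point of $\rho_T\hat\Lambda_h$ is $\Lambda_h^\circ$. This proves \eqref{eq:ind}.

Part (a) follows by taking differences in \eqref{eq:ind}. Indeed $c^{(d)}=c^\circ$, so the double sum and $\LR(\lambda)$ have the same limit on our path.

For (b), let $\cS_T$ be the set of real parameters satisfying the restrictions. Every equation has the same free regressors, so least squares minimizes $\ell_T$ on $\cS_T$. Limit points satisfy $c_i-c_i^\circ\in\Lambda_d^\circ\cap\cR_0=\cR_d$, and hence $c\in\cT$. By \eqref{eq:ind} and Proposition \ref{prop:lift}, $\theta^\circ$ is a limit of points of $\cS_T$. So the estimator converges to $\theta^\circ$, and its criterion differs from $\inf_{H(\lambda)}\ell_T$ by $o(1)$. For $h\le d$ we have $\Lambda_h(\hat A,\hat\mu)\subset\hat\Lambda_h$, which has codimension $n_h$. So Proposition \ref{prop:ranks} applies.

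For (c), suppose the ranks before step $h$ were chosen correctly. For $i>r_h$ we have $T\sigma_{h,i}\le\Tr_h$, which is bounded. If $r_h\ge1$, the regression of rank $r_h-1$ yields a parameter with $\codim\Lambda_h(A,\mu)\ge n_h+1$. By \eqref{eq:far},
$$-T\log(1-\sigma_{h,r_h})\ge\delta T-O(1),$$
so $\sigma_{h,r_h}$ stays away from zero. Hence $\hat r_h=r_h$ for large $T$.
\end{proof}

\section{Tests on the cointegrating relations}
We return to the VARMA model and test restrictions at $\omega=1$. Other unit roots may be present.

Let $\beta(z)$ be a given real $r\times m$ polynomial with $\beta(1)$ of rank $r$, and let $u\in\cD_1^r$ be given and real. Under $H(\lambda)$, the rows of $(\beta,u)$ lie in $\Lambda(A,\mu)$ exactly when $\beta A^{-1}$ has no pole at $1$ and $u$ is the $\cD_1$-component of $\beta(L)\gamma$. This says that $\beta(L)y_t+u_t$ has no stochastic or deterministic trend at frequency zero.

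Already for $d=2$ the likelihood is not locally asymptotically mixed normal \cite{B00}, and $\chi^2$ limits need a separate argument \cite{J06}. The successive conditioning below extends the one used by Boswijk \cite{B10} for $d=2$.

\begin{theorem}\label{th:chi}
Under the Assumption, suppose that one of the following hypotheses holds. Its likelihood ratio statistic against $H(\lambda)$ is then asymptotically $\chi^2$.
\begin{enumerate}
\item[(a)] The rows of $(\beta,u)$ lie in $\Lambda(A,\mu)$. There are $r\sum_{j=0}^m\lambda_j$ degrees of freedom.
\item[(b)] For a given $h\le D$, the module $\Lambda_h(A,\mu)$ equals a given module. There are $\sum_{i=1}^m\sum_{j=0}^m(\min(\lambda_j,h)-\lambda_i)_+$ degrees of freedom.
\end{enumerate}
\end{theorem}
\begin{proof}
We first find the set $\cS$ of Proposition \ref{prop:argmin}. Two remarks apply to both cases. If $\theta_T\to\theta$ within $H(\lambda)$, then $c\in\cT$, and $\rho_T\Lambda(A,\mu)\to\Lambda(c)$ by \eqref{eq:rescale} and equality of dimensions. If we apply Proposition \ref{prop:lift} with modules $\Gamma_T$ of type $\lambda$, the resulting real parameters eventually satisfy $H(\lambda)$, and then $\rho_T\Lambda(A,\mu)=\Gamma_T$ by dimension. At the other roots we always take $\Gamma_T=\Lambda(c)$.

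For (a), the true value gives $(\beta,u)=g(s)(s^\lambda V,0)$ with $g$ real. So $\rho_T(\beta,u)=g_TM(0)$, where $g_T=g(s/T)$. Since $\beta(1)$ has rank $r$, the columns of $g_0=g(0)$ with $\lambda_i=0$ have rank $r$. At a limit point, the rows of $g_0M(0)$ lie in $\Lambda(c)$. The rows of $g_0c=g_0M(c)-g_0M(0)$ then lie in $\Lambda(c)\cap\cR_0=\cR_D=0$.

Conversely, let $c\in\cT$ be real with $g_0c=0$. Choose a real right inverse $g^-$ of $g_0$ supported on the rows with $\lambda_i=0$, and put
$$M_T=M(c)-g^-(g_Tg^-)^{-1}g_Tc.$$
Then $M_T\to M(c)$, and only rows with $\lambda_i=0$ have changed. So for large $T$ the rows of $M_T$ generate a module $\Gamma_T$ of type $\lambda$, and $\Gamma_T\to\Lambda(c)$. It contains the rows of $g_TM_T=g_TM(0)$. Thus $\cS$ is given by $c\in\cT$ and $g_0c=0$.

For (b), $\rho_T$ maps the given module $\Lambda_h(A_0,0)$ to $\Lambda_h(0)$. So limit points have $c_i\in\Lambda_h(0)\cap\cR_0=\cR_h$. Conversely, if $c\in\cT\cap\cR_h^m$, then $\Lambda_h(c)=\Lambda_h(0)$ and we take $\Gamma_T=\Lambda(c)$. Thus $\cS$ is given by $c\in\cT\cap\cR_h^m$.

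In both cases the statistic converges to the squared distance from $c^\circ$ to this subspace of $\cT$. Put $\cE_l=\cR_l\ominus\cR_{l+1}$ and $I_l=\{i:\lambda_i\le l\}$. Then $\cT$ is the orthogonal sum of the spaces $\cE_l^{I_l}$. Choose an orthonormal basis of $\cE_l$ by applying Gram--Schmidt to the monomials of $\cR_l$, taking those of $\cR_{l+1}$ first. Let $\Xi_l$ be the matrix of coordinates in this basis of the $\cE_l$-components of $c_i^\circ$, $i\in I_l$.

The functions in $\cR_l$ depend only on the $W_j$ with $\lambda_j>l$, and these are independent of the $W_i$ with $i\in I_l$. Condition on those $W_j$, and on the integrals $\int f\,dW_i$ with $f\in\cR_{l+1}$ and $i\in I_l$. This determines every $\Xi_{l'}$ with $l'>l$. Since $\cE_l\perp\cR_{l+1}$, the entries of $\Xi_l$ are conditionally independent standard normal variables. By descending induction on $l$, all entries of all the $\Xi_l$ are independent standard normal.

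In these coordinates the restrictions are not random. In (a), the columns $I_l$ of $g_0$, which have rank $r$, must annihilate $\Xi_l$ for every $l$. This makes $r\dim\cR_0$ independent linear restrictions. In (b), $\Xi_l=0$ for $l<h$, and $\Xi_l$ has one entry for each pair $(i,j)$ with $\lambda_i\le l<\lambda_j$.
\end{proof}
For $q=0$ and $h=d$, the number in (b) is $\sum_{i,j\ge1}(\lambda_j-\lambda_i)_+$. This is the dimension of the configuration space $\mathcal K(\Psi;m)$ of \cite{Nguyen}.

\section{Examples.}
\subsection{The $I(1)$ and $I(2)$ models}
Take $\cU=\{1\}$. For $d=1$, the values $q=0,1,2$ give Johansen's trace distributions with no deterministic term, a restricted constant and a restricted trend.

For $d=q=2$, let $W_{(1)}$ and $W_{(2)}$ collect the motions with exponents $1$ and $2$. Then $F_0=(W_{(1)},W_{(2)},JW_{(2)},1,u)$ and $F_1=(W_{(2)},1)$, and \eqref{eq:Q} is the limit in \cite{RKJ,NR}.

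For $d=2$ and $q=0$, our first step is Johansen's regression, with estimate $\hat\beta$. The second regresses $\Delta^2y_t$ on $(\hat\beta'y_{t-1},\hat\beta_\perp'\Delta y_{t-1})$ with rank $r_2$, corrected for $\hat\beta'\Delta y_{t-1}$ and lags of $\Delta^2y_t$.

\subsection{The case $m=2$, $\lambda=(d,0)$}
Let $\omega=1$ and $q=0$. There is one polynomial relation. After ordering the variables suitably it reads
$$y_{2t}+\beta_0y_{1t}+\beta_1\Delta y_{1t}+\dots+\beta_{d-1}\Delta^{d-1}y_{1t}.$$
In \cite{Nguyen} this parameter space appears as a circle with $d-1$ tangent vectors, to be searched numerically. Here step $h$ is a rank one regression on two variables: the relation estimated so far, lagged once, and $\Delta^{h-1}y_{1,t-1}$. It estimates $\beta_{h-1}$ with error $O_P(T^{-(d-h+1)})$, and the earlier coefficients are never revised. A test of given values of all $d$ coefficients is asymptotically $\chi^2_d$.

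\section{Discussion}
\subsection{Determining the structure parameters}
Theorem \ref{th:RRR}(c) uses at most $p$ eigenvalue problems per root, however many Jordan forms there are. In a VARMA model one can instead test the candidates in decreasing order of $\sum_\omega\sum_{h\le mp}n_h^\omega$. Every candidate that precedes the true structure has some $n_h$ too large. By Theorem \ref{th:LR} it is rejected with probability tending to one. Critical values can be simulated from \eqref{eq:Q}; we have not tabulated them.

\subsection{Convergence analysis}
Theorem \ref{th:RRR} does not say that the likelihood has a single local maximum. It says that no point of $H(\lambda)$ improves on the explicit estimator by more than $o_P(1)$. The reason is that rescaling replaces $E(s)$ by the constant $E_0$ in \eqref{eq:rescale}. In the stationary model of \cite{Nguyen} all coefficients converge at the same rate, and we make no such claim there.

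\subsection{Further directions}
Our limits are pointwise in the true parameter, and the candidate frequencies are known. Theorem \ref{th:RRR} is proved only for VAR models. In Theorem \ref{th:chi}(a), the deterministic part of the relation belongs to the hypothesis. We have not treated relations with a free trend, or moving average roots on the unit circle.

\appendix
\section{Quadratic approximation of the likelihood}
All sequences here vanish for $t\le0$, and $\|w\|^2=\sum_{t\le T}|w_t|^2$. Let $\iota$ be the unit impulse at $t=1$. Solving \eqref{eq:model} shows that each regressor has the form
\begin{equation}\label{eq:rational}
\varphi(L)\epsilon_t+\upsilon(L)\iota_t,\qquad\varphi(0)=0,
\end{equation}
where $\varphi$ and $\upsilon$ are rational, with no poles in the closed disc outside $\cU$. For $f=(a,u,b)$ we have $\varphi=aA_0^{-1}B_0-b$. The initial values contribute to $\upsilon$ a polynomial and the product of $aA_0^{-1}$ with a polynomial vector.

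Call \eqref{eq:rational} \emph{stable} if there are no poles in the closed disc. By partial fractions, every sequence \eqref{eq:rational} is a stable sequence plus a combination of \emph{elementary} sequences. With their scale factors, these are
$$T^{-\nu}(1-\bar\omega L)^{-\nu}\bar\omega L\,\eta_{j,t}^\omega\quad(j\ge1),\qquad
T^{1/2-\nu}\,\frac{\bar\omega^tt^{\nu-1}}{(\nu-1)!}\quad(j=0),\qquad\nu\ge1.$$
The following limit theory is standard; compare \cite{CW,TT}.

\begin{proposition}\label{prop:moments}
Let $\zeta_t$ consist of finitely many sequences from three groups: distinct elementary sequences; stable sequences with linearly independent $\varphi$, multiplied by $T^{-1/2}$; and linearly independent stable sequences with $\varphi=0$.

Then $\mathbb E\|\zeta\|^2$ is bounded, and $\sum\zeta_t\zeta_t^*$ converges in distribution to an almost surely positive definite matrix. The limit is block diagonal, with one block for each root and each stable group. The block of $\omega$ is the Gram matrix of the functions $J^{\nu-1}W_j$. Jointly, an entry of that block satisfies $\sum\bar\zeta_t\eta_t^\omega\Rightarrow\int\overline{J^{\nu-1}W_j}\,dW$.
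\end{proposition}
\begin{proof}
Entries in the first two groups have second moment $O(1/T)$, uniformly in $t\le T$. Those in the third are deterministic and decay geometrically. This bounds $\mathbb E\|\zeta\|^2$, and shows that cross products of the third group with the others vanish in the limit.

The Lindeberg functional central limit theorem gives $T^{-1/2}\sum_{t\le uT}\omega^t\eta_t^\omega\Rightarrow W^\omega(u)$, jointly in $\omega$. By continuous mapping, an elementary entry times $T^{1/2}\omega^t$, at $t=\lfloor uT\rfloor$, converges to $J^{\nu-1}W_j(u)$. This gives the diagonal block of $\omega$. The stochastic integrals converge by \cite[Theorem 2.2]{KP}: if adapted integrands and martingales with bounded second moments converge jointly in the Skorokhod topology, the integrals converge jointly with them.

The block of the second group converges by the ergodic theorem, and that of the third is a convergent series. Both limits are positive definite by linear independence.

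Each remaining cross product has the form $T^{-1}\sum G_T(t/T)w_t$, where $G_T$ converges in distribution to a continuous process. Here $w_t$ is either $(\bar\omega\omega')^t$ with $\omega'\ne\omega$, or $\bar\omega^t$ times a stable sequence. In both cases $T^{-1}\sum|w_t|=O_P(1)$, and $T^{-1}\sum_{t\le uT}w_t\to0$ in probability for each $u$. Approximating $G_T$ by step functions shows that the cross product tends to zero.

Finally, consider a linear relation among the $J^{\nu-1}W_j$. Its quadratic variation shows that the coefficients of $W_1,\dots,W_m$ vanish. Differentiating and repeating removes all terms with $j\ge1$. What remains is a relation among distinct powers of $u$, which is trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
Put $w=B(L)^{-1}\psi$, so that $\tilde\epsilon=\epsilon+w$. By compactness, the $n$-th coefficients of $B^{-1}$ and of $1/\det B$ are bounded by $C\varrho^n$, uniformly on $\cB$, for some $\varrho<1$. For any predictable sequence $\zeta$, orthogonality of martingale differences gives
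\begin{equation}\label{eq:mart}
\mathbb E\sum_{n\ge0}\varrho^n\Big|\sum_t\epsilon_t\zeta_{t-n}^*\Big|\le C\big(\mathbb E\|\zeta\|^2\big)^{1/2}.
\end{equation}

\emph{Local expansion.} We have $aA_0^{-1}B_0=aV^{-1}s^{-\lambda}U^{-1}$. So for $j\ge1$, the regressor chosen for $s^le_j$ has leading singular term $s^{-\nu}e_jU(0)^{-1}$ at $\omega$, with $\nu=\lambda_j-l$, and no pole at the other roots. Its initial value term is $O(t^{\nu-1})$. For $j=0$ the regressor is $\bar\omega^t\binom{t+\nu-1}{\nu-1}$. Hence, if $\zeta^\omega$ is the matching vector of elementary sequences,
$$\mathbb E\|x^\omega-\zeta^\omega\|^2=O(1/T),\qquad\mathbb E\|(L-\omega)\zeta^\omega\|^2=O(1/T).$$
The regressors in $\ker\pi$ are stable. The functions $\varphi$ of a basis of $\ker\pi$ are linearly independent. Otherwise, adding a nonzero real pair $(a,b)$ with $aA_0^{-1}B_0=b$ to a row of $(A_0,B_0)$ would contradict identification.

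For bounded $\theta$ we have $B-B_0=O(T^{-1/2})$. Also $B_0(z)^{-1}-B_0(\omega)^{-1}$ is divisible by $z-\omega$. Hence \eqref{eq:theta} gives
$$w_t=\sum_\omega U^\omega(0)c^\omega\zeta_t^\omega+B_0(L)^{-1}Kx_t^{\rm st}+\sum_{n\ge0}C_{n,T}(\theta)\tilde\zeta_{t-n}.$$
Here $|C_{n,T}(\theta)|\le C\varrho^n$, after enlarging $\varrho<1$ if necessary. The sequence $\tilde\zeta$ is predictable, does not depend on $\theta$, and has $\mathbb E\|\tilde\zeta\|^2\to0$. By \eqref{eq:mart}, the last sum contributes $o_P(1)$ to $\sum w_tw_t^*$ and to $\sum\epsilon_tw_t^*$, uniformly on bounded sets. Both matrices are $O_P(1)$, and $T^{-1}\sum\epsilon_t\epsilon_t'\to\Omega$. Expanding the log determinant gives, uniformly on bounded sets,
$$\ell_T(\theta)-\ell_T(0)=\sum_t\big(w_t^*\Omega^{-1}w_t+2\operatorname{Re}w_t^*\Omega^{-1}\epsilon_t\big)+o_P(1).$$
Since $U(0)^*\Omega^{-1}U(0)=I$, Proposition \ref{prop:moments} gives the terms of $\ell$ in $c^\omega$ and shows that the cross terms vanish. The quadratic term in $K$ has a positive definite limit, because the transfer function of $B_0(L)^{-1}Kx^{\rm st}$ is nonzero for $K\ne0$. The linear term in $K$ has tight coefficients. Both terms have real coefficients.

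\emph{Global bound.} We have $\|\psi\|=\|B(L)w\|\le C\|w\|$. The Gram matrix of the regressors in \eqref{eq:theta} has a positive definite limit. Hence $|\theta|\le O_P(1)\|w\|$, uniformly in $\theta$.

For $v\in\C^m$ write $v^*w=(\det B(L))^{-1}g$, where $g=v^*\operatorname{adj}B(L)\,\psi$. The sequence $g$ lies in the fixed finite dimensional space spanned by the $L^nf$ with $f\in\cP$ and $n\le(m-1)k$. By partial fractions, this space is contained in the span of the entries of one vector $\zeta$ as in Proposition \ref{prop:moments}. So $g=\alpha^*\zeta$ with
$$|\alpha|\le O_P(1)\|g\|\le O_P(1)\|v^*w\|.$$
By \eqref{eq:mart} there is $\xi_T=O_P(1)$, not depending on $v$ or $\theta$, such that $|\sum_t\epsilon_t\overline{v^*w_t}|\le\xi_T\|v^*w\|$. For unit $v$ it follows that
$$\|v^*\tilde\epsilon\|^2\ge\|v^*\epsilon\|^2+\tfrac12\|v^*w\|^2-2\xi_T^2.$$
In matrix form,
$$\sum\tilde\epsilon_t\tilde\epsilon_t^{\,*}\ge\Sigma_T+\tfrac12\sum w_tw_t^*,\qquad\Sigma_T=\sum\epsilon_t\epsilon_t'-2\xi_T^2I.$$
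Here $\Sigma_T/T\to\Omega$ in probability, and $T\log\det\Sigma_T=\ell_T(0)+O_P(1)$. For $\Sigma>0$ and $X\ge0$ we have $\det(\Sigma+X)\ge(1+\operatorname{tr}\Sigma^{-1}X)\det\Sigma$. This gives the bound in (b), with probability tending to one and with a tight sequence in place of $\xi$.

\emph{Realization on one space.} Collect the partial sum processes, the coefficients of the approximating quadratic, the constant in the global bound, the indicator that this bound holds, and the approximation errors on the balls $|\theta|\le n$, $n\ge1$. This family is tight, so it converges in distribution along a subsequence. By Skorokhod's theorem it has a version that converges almost surely. Drawing each sample from its conditional law given these statistics completes the proof.
\end{proof}

\end{document}
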